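# Doubly Stochastic Scalings of Banded Toeplitz Matrices on Z²: Rigidity Holds Exactly When the Newton Polygon Has at Least Five Vertices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A=(a(y-x))_{x,y\in Z^2}$ be a chainable Toeplitz matrix, where $a$ is nonnegative and finitely supported. We prove that every doubly stochastic diagonal scaling of $A$ is again Toeplitz if and only if the convex hull of the support of $a$ has at least five vertices. No growth condition is placed on the diagonal factors. For triangles and quadrilaterals we construct uncountably many other scalings. The rigidity proof rests on a nonnegative curvature, quadratic in the entries of the scaling, whose sum over the lattice is an even multiple of the area of the polygon.

## 1. INTRODUCTION

To scale a nonnegative matrix is to multiply its rows and columns by positive numbers. For finite matrices the scalings with given line sums are well understood, through work that starts with Sinkhorn (1964) and Menon (1968) and is surveyed by Idel (2016). Rothblum and Schneider (1989) derive the theory from a convex minimization problem. Their Theorem 2 shows that existence depends only on the zero pattern, and their Theorem 4 shows that the scaled matrix is unique. Extensions to kernels with marginals of finite mass can be found in Csiszár (1975), Borwein, Lewis, and Nussbaum (1994), and Léonard (2019).

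The uniqueness proof of Rothblum and Schneider takes a product over all rows, and its conclusion fails when infinitely many rows have sum one. Consider the Toeplitz matrix $A_{xy}=a(y-x)$ on $Z^d$, with $a\ge0$ finitely supported. Scaling it to be doubly stochastic means finding positive functions $f,g$ with

$$f(x)\sum_s a(s)g(x+s)=1,\qquad g(y)\sum_s a(s)f(y-s)=1\qquad(x,y\in Z^d).\tag{1.1}$$

Every exponential $g(y)=e^{\langle p,y\rangle}$ gives a solution, and the uniqueness question becomes whether there are others. This is a nonlinear counterpart of the problem of Choquet and Deny (1960) on convolution equations. It also bears on finite matrices, since it governs the appearance of a scaling of a large section of $A$ far from the boundary.

We answer the question for $d=2$. The answer depends only on the number of vertices of the convex hull of the support of $a$. As an example, consider the three stencils

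$$\begin{pmatrix}0&*&0\\ *&*&*\\0&*&0\end{pmatrix},\qquad\begin{pmatrix}0&*&*\\ *&*&*\\ *&*&0\end{pmatrix},\qquad\begin{pmatrix}*&*&*\\ *&*&*\\ *&*&*\end{pmatrix},$$

where the stars are arbitrary positive values of $a$. The middle stencil spans a hexagon, and (1.1) has only exponential solutions. The other two span quadrilaterals, and (1.1) has uncountably many further solutions.

Section 2 fixes notation. Section 3 states the results and compares them with earlier work, and Section 4 contains the proofs. The facts from real analysis that we need are listed in the Appendix.

## 2. NOTATION AND CONVENTIONS

Let $a:Z^d\to[0,\infty)$ have finite support $S$, and let $A_{xy}=a(y-x)$. We always assume that $S-S$ generates $Z^d$. Equivalently, $A$ is *chainable*: its bipartite graph is connected. The convex hull of $S$ is denoted by $N$. For $d=2$ we call it the *Newton polygon*, and $n$ is the number of its vertices.

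A *scaling* of $A$ is a matrix $B_{xy}=a(y-x)e^{u(y)-\varphi(x)}$, where $u,\varphi$ are arbitrary real functions. We call $u$ its *potential*. A *limit scaling* is a doubly stochastic matrix that is an entrywise limit of scalings. It may have more zeros than $A$. Since rows are finite, the approximating scalings can be taken to have row sums one.

For a matrix $B$ whose support lies in that of $A$ we write

$$b_s(x)=B_{x,x+s},\qquad b^*_s(y)=B_{y-s,y}\qquad(s\in S),$$

and we refer to $b(x)=(b_s(x))_{s\in S}$ as *row $x$*. Thus $B$ is Toeplitz when $b(x)$ does not depend on $x$. For $p\in R^d$, let $B^p$ be the Toeplitz matrix with

$$b_s=\frac{a(s)e^{\langle p,s\rangle}}{\sum_t a(t)e^{\langle p,t\rangle}}.$$

It is a doubly stochastic scaling of $A$. The *curvature* of $B$ at $x$ and its *total curvature* are

$$\kappa(x)=\sum_{s,t\in S}b_t(x+s)\,b_s(x+t)-1,\qquad K=\sum_x\kappa(x).$$

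The unit mass at $s$ is $\delta_s$, and $\mu(b)=\min_s b_s$. For a function $F$ on $Z^2$ we put $F_R(\xi)=F(\lfloor R\xi\rfloor)$, $\xi\in R^2$. A *test function* is smooth and compactly supported. Counterclockwise rotation by a right angle is denoted by $J$. The letters $c,C$ denote positive constants that may change from line to line.

## 3. THE MAIN RESULTS

**THEOREM 1 (Characterization of rigidity).** *Let $d=2$. The following are equivalent:*

(a) *Every doubly stochastic scaling of $A$ is one of the matrices $B^p$.*

(b) *Every limit scaling of $A$ with $\mu(b(x))>0$ for some $x$ is one of the matrices $B^p$.*

(c) *For all $\delta,\varepsilon,r>0$ there is an $R$ with the following property. If $B$ is a scaling of $A$ with $\mu(b(0))\ge\delta$, and its rows and columns with indices $|x|\le R$ have sums within $1/R$ of one, then $|b(x)-b(0)|\le\varepsilon$ for $|x|\le r$.*

(d) *The Newton polygon has at least five vertices.*

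Condition (c) involves only finitely many entries at a time. It is an interior regularity statement for exact or approximate scalings of finite sections of $A$, uniform over all line sums prescribed outside the disc.

If the positive entries of $B$ are assumed to be bounded away from zero, then $u(x+e)-u(x)$ is a bounded harmonic function for uniformly elliptic conductances. The Harnack inequality of Delmotte (1997) then gives $B=B^p$ for every polygon. The difficulty in Theorem 1 is that no such bound is available. In this respect it resembles the theorem of Bernstein (1927) on entire minimal graphs.

Doubly stochastic scalings of lattice graphs appear as the critical gauges of the multinomial models of Kenyon and Pohoata (2022) and Kenyon and Wolfram (2025). The latter paper studies their macroscopic limits on bounded regions. We know of no earlier criterion for rigidity on the whole lattice.

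**THEOREM 2 (Total curvature).** *Let $B$ be a limit scaling of $A$.*

(a) *In every dimension, $\kappa\ge0$, and for every finitely supported $\eta$,*

$$\sum_x\eta(x)\kappa(x)=\sum_y\sum_{s,t}b^*_s(y)b^*_t(y)\,[\eta(y-s-t)-\eta(y-s)-\eta(y-t)+\eta(y)].\tag{3.1}$$

*In particular $\sum_{|x|\le R}\kappa(x)\le CR^{d-2}$ for $R\ge1$, where $C$ depends only on $S$.*

(b) *If $d=2$, then $K=2q\cdot\operatorname{area}(N)$ for an integer $q\ge0$ that satisfies $q(n-2)\le2$.*

The model for (3.1) is the classical fact that the Hessian determinant of a planar saddle function has a sign and is a double divergence. See De Silva and Savin (2010) for the continuous theory of minimizers whose gradient is confined to a polygon. Part (b) recalls the quantization of total curvature for complete minimal surfaces (Osserman, 1964). Its proof uses rescaling at infinity, as in Fleming (1962).

**THEOREM 3 (Existence of non-Toeplitz scalings).** *Let $d=2$ and $n\le4$. Then $A$ has uncountably many doubly stochastic scalings that are not Toeplitz, no two of which are translates of each other. For each of them the plane is divided into four sectors (if $n=4$) or six sectors (if $n=3$) such that $b(x)\to\delta_v$ as $x\to\infty$ in any direction interior to a sector. Here $v$ is a vertex of $N$ depending on the sector.*

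**THEOREM 4 (Other dimensions).**

(a) *If $d=1$, every doubly stochastic scaling of $A$ is one of the $B^p$.*

(b) *Let $d\ge3$, and suppose a surjective homomorphism $T:Z^d\to Z^2$ maps $S$ onto a set whose convex hull has at most four vertices. Then $A$ has a doubly stochastic scaling that is not Toeplitz.*

We do not obtain a full criterion for $d\ge3$, nor a list of all scalings when $n\le4$.

## 4. PROOFS

We begin with an elementary lemma.

**LEMMA 1.** *An entrywise limit of scalings that has the same support as $A$ is a scaling. A Toeplitz scaling with row sums one is some $B^p$.*

*Proof.* We have
$$u(x+s)-u(x+t)=\log\frac{b_s(x)a(t)}{b_t(x)a(s)},$$
and $S-S$ generates $Z^d$. In the first case the potentials, normalized by $u(0)=0$, therefore converge, and then so do the functions $\varphi$. In the second case all differences of $u$ are constant, so $u$ is affine. ∎

*Proof of Theorem 2(a).* First consider a scaling with row sums one. Fix $x$ and put $M_{st}=b_t(x+s)$. Let $\rho$ be the probability vector on $S$ proportional to $a(s)e^{\varphi(x+s)}$. Then $\rho_sM_{st}$ is proportional to $a(s)a(t)e^{u(x+s+t)}$, so it is symmetric in $s$ and $t$. Since $M$ is stochastic, expanding the square gives

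$$\sum_{s,t}\frac{\rho_s}{\rho_t}(M_{st}-\rho_t)^2=\sum_{s,t}M_{st}M_{ts}-1=\kappa(x).$$

Hence $\kappa(x)\ge0$ and

$$(M_{ss}-\rho_s)^2\le\kappa(x),\qquad\rho_s(M_{st}-\rho_t)^2\le\kappa(x)\qquad(s,t\in S).\tag{4.1}$$

By compactness, a limit scaling also satisfies (4.1) for some probability vector $\rho$.

Now let $B$ be a limit scaling. With $y=x+s+t$ we have $b_t(x+s)b_s(x+t)=b^*_t(y)b^*_s(y)$. So the first of the four terms on the right of (3.1) sums to $\sum\eta\,(\kappa+1)$. Since $B$ is doubly stochastic, the other three sum to $-\sum\eta$, $-\sum\eta$ and $\sum\eta$. This proves (3.1).

For the last assertion, apply (3.1) to $\eta(x/R)$, where $\eta\ge0$ is a test function equal to one on the unit ball. There are $O(R^d)$ nonzero terms on the right, each of size $O(R^{-2})$. ∎

**LEMMA 2.** *If $B$ is a limit scaling and $\delta=\mu(b(x+s))>0$, then*
$$\|b(x+t)-b(x+s)\|_\infty\le4\delta^{-2}\sqrt{\kappa(x)}\qquad\text{for all }t\in S.$$

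*Proof.* We may assume $\sqrt{\kappa(x)}<\delta^2/4$. The first inequality in (4.1) gives $\rho_s\ge\delta/2$. The second then gives $|M_{st}-\rho_t|\le\sqrt{2\kappa(x)/\delta}\le\delta/2$, so $\rho_t\ge\delta/2$ for every $t$. By the second inequality again, every row of $M$ is within $\sqrt{2\kappa(x)/\delta}$ of $\rho$. ∎

We next prepare the proof of Theorem 2(b). Let $d=2$ and let $B$ be a limit scaling, so that $K<\infty$. Put

$$\bar z(y)=\sum_s s\,b^*_s(y)\in N.$$

Along a sequence $R\to\infty$, the functions $\bar z_R$ and $\bar z_R\bar z_R^{\,T}$ converge weak-* in $L^\infty$ to limits $z$ and $Z$, and $z$ takes values in $N$.

For finitely supported $\zeta$, double stochasticity gives $\sum_{y,s}b^*_s(y)[\zeta(y-s)-\zeta(y)]=0$. By Taylor's formula, $\operatorname{div}z=0$. In the same way, (3.1) and dominated convergence give

$$K=\int\operatorname{tr}(Z\,D^2\eta)\qquad\text{for every test function with }\eta(0)=1.\tag{4.2}$$

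Let $Q(x)=\mu(b(x))^3\,b(x)$. For probability vectors $b,b'$ with $\mu(b)\ge\mu(b')$ we have
$$\|\mu(b)^3b-\mu(b')^3b'\|_\infty\le4\mu(b)^2\|b-b'\|_\infty.$$
Lemma 2 therefore gives $\|Q(x+s)-Q(x+t)\|_\infty\le16\sqrt{\kappa(x)}$. By chainability, the nearest neighbour differences of $Q$ are square summable.

The Dirichlet integral in the plane is invariant under dilation. Hence the gradients of the rescaled piecewise linear interpolants of $Q$ tend to zero in $L^2$ outside every neighbourhood of the origin. By the Poincaré inequality, along a subsequence $Q_R$ converges locally in measure to a constant vector.

If this vector is not zero, then $b_R$ and $\bar z_R$ converge locally in measure to constants, and (4.2) gives $K=0$. It remains to treat the case

$$\mu(b_R)\to0\quad\text{locally in measure}.\tag{4.3}$$

**LEMMA 3.** *Assume (4.3). For every disc $D$ there is a measurable set $E\subseteq R^2$ with $|E\cap D|=|D|/2$ such that*

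$$\int_E\langle z-s,\nabla\zeta\rangle\le0\qquad\text{for all }s\in S\text{ and all test functions }\zeta\ge0.\tag{4.4}$$

*Proof.* For each $R$ choose a scaling $B'$ with row sums one such that $\|b'(x)-b(x)\|_1\le R^{-2}$ for $|x|\le R^2$. Let $u$ be its potential. Let $\hat u(x)$ be the maximum of $u$ on $x+S$, and $\operatorname{osc}(x)$ its oscillation there. Then

$$ce^{-\operatorname{osc}(x)}\le b'_s(x)\le Ce^{u(x+s)-\hat u(x)}.$$

The lower bound and (4.3) show that $\operatorname{osc}_R\to\infty$ locally in measure. The upper bound shows that $\sum_sb'_s(x)[\hat u(x)-u(x+s)]\le C$.

Let $\tau$ be a median of $u$ on the lattice points of $RD$. For $L\ge1$ let $U$ be the function $\frac12+(u-\tau)/(4LR)$, truncated to $[0,1]$. Put

$$\Delta_s(x)=U(x+s)-\sum_tb_t(x)U(x+t).$$

As $U$ is a nondecreasing function of $u$ with Lipschitz constant $1/(4LR)$, we have

$$\Delta_s(x)\le\frac C{LR}+\frac1{R^2}\qquad(|x|\le R^2).\tag{4.5}$$

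The columns of $B$ sum to one, so summation by parts gives

$$\begin{aligned}\frac1R\sum_x\zeta\Big(\frac xR\Big)\Delta_s(x)&=\frac1R\sum_{y,t}U(y)b^*_t(y)\Big[\zeta\Big(\frac{y-s}R\Big)-\zeta\Big(\frac{y-t}R\Big)\Big]\\&=\int U_R\,\langle\bar z_R-s,\nabla\zeta\rangle+O(1/R).\end{aligned}\tag{4.6}$$

The right side is bounded. Together with (4.5), this yields $\sum\zeta(x/R)|\Delta_s(x)|=O(R)$. Hence

$$\sum_x\zeta(x/R)\,|U(x+s)-U(x+t)|=O(R)\qquad(s,t\in S).\tag{4.7}$$

By chainability, the functions $U_R$ have locally uniformly bounded variation.

Fix $s$ and $\Omega>0$, and let $R\ge\Omega$. If $|u(x+s)-\tau|\le LR$ and $\operatorname{osc}(x)\ge\Omega$, then $U$ oscillates by at least $\Omega/(8LR)$ on $x+S$. By (4.7), a disc of radius $O(R)$ about the origin contains only $O(LR^2/\Omega)$ such points $x$. Since $\Omega$ is arbitrary and $\operatorname{osc}_R\to\infty$ in measure, it contains only $o(R^2)$ points with $|u-\tau|\le LR$. This holds for every $L$.

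Thus, for every $L$, the difference between $U_R$ and the indicator of $\{u_R>\tau\}$ tends to zero in $L^1_{\rm loc}$. By (A.1), along a subsequence they converge to an indicator $1_E$, which does not depend on $L$. The choice of $\tau$ gives $|E\cap D|=|D|/2$. Finally, let $R\to\infty$ and then $L\to\infty$ in (4.5) and (4.6) to obtain (4.4). ∎

Fix $z_0$ in the interior of $N$. Put

$$N'=J(N-z_0),\qquad\|\xi\|=\max_{v\in N'}\langle v,\xi\rangle.$$

This is a possibly asymmetric norm. Since $\operatorname{div}z=0$, there is a Lipschitz function $h$ with $\nabla h=J(z-z_0)$, and

$$h(\xi')-h(\xi)\le\|\xi'-\xi\|.\tag{4.8}$$

Call a curve $\gamma$, defined on the whole real line, *tight* if
$$h(\gamma(t'))-h(\gamma(t))=\|\gamma(t')-\gamma(t)\|=t'-t\qquad\text{for all }t<t'.$$

**LEMMA 4.** *Assume (4.3). Then every point of the plane lies on a tight curve.*

*Proof.* Take $D$ and $E$ as in Lemma 3, a larger concentric closed disc $D'$, and a test function $\zeta\ge0$ equal to one on $D'$. Let $\chi_\varepsilon$ be a nonnegative even mollifier and $V=1_E*\chi_\varepsilon$.

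Write $\zeta=\sum_s\zeta_s$, where $\zeta_s\ge0$ is measurable and vanishes wherever $s$ fails to maximize $\langle s,\nabla V\rangle$. Apply (4.4) to $\zeta_s*\chi_\varepsilon$ and sum over $s$. We get

$$\int\zeta\max_s\langle s,\nabla V\rangle\le-\int_E\langle z,\nabla(\zeta*\chi_\varepsilon)\rangle.$$

Also $\int\zeta\langle z,\nabla V\rangle=-\int V\langle z,\nabla\zeta\rangle$. The two right sides have the same limit as $\varepsilon\to0$. Therefore

$$\int_{D'}\big(\|J\nabla V\|-\langle\nabla h,J\nabla V\rangle\big)\to0,$$

and the integrand is nonnegative.

Orient the level curves of $V$ by $J\nabla V$. Define the *deficit* of an oriented arc to be its $\|\cdot\|$-length minus the increase of $h$ along it. It is nonnegative by (4.8). By (A.2) there are regular values $\theta_\varepsilon\in(\frac14,\frac34)$ for which the total deficit of $\{V=\theta_\varepsilon\}\cap D'$ tends to zero.

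The deficit of a closed curve is its length. So the closed level curves inside $D'$ have total length $o(1)$. On the other hand, $\{V>\theta_\varepsilon\}$ converges to $E$ locally in measure, so by (A.3) the level set has length at least $c$ in $D$. Hence some level arc meets $D$, has both ends on $\partial D'$, and has deficit $o(1)$.

Parametrize these arcs by $\|\cdot\|$-length, with parameter zero at a point of $D$. Let $\varepsilon\to0$, then let $D'$ exhaust the plane, and then shrink $D$ to a given point. At each stage the Arzelà–Ascoli theorem supplies a limit, and the final curve is tight. ∎

The number five enters through the next lemma. Let $\nu_k$ be the outer unit normal of edge $k$ of $N'$. Let $\Lambda_k$ be the union of the lines parallel to $\nu_k$ along which $h$ has derivative $\|\nu_k\|$ in the direction $\nu_k$. This is a closed set.

If $v$ is a vertex of $N'$ and $\nu,\nu'$ are the normals of its two edges, the *sectors of $v$* are the two closed cones $\pm\operatorname{cone}(\nu,-\nu')$. Their angle is the interior angle of $N'$ at $v$. Each boundary ray is *associated* with the edge at $v$ to which it is perpendicular. A *wedge* is a translate of a sector of $v$ on which
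$$h_v=h-\langle v,\cdot\rangle$$
is constant. A sector is *occupied* if one of its translates is a wedge.

**LEMMA 5.** *Suppose (4.8) holds and every point lies on a tight curve. Then one of the following holds:*

(i) *Some $\Lambda_k$ contains the complement of a strip parallel to $\nu_k$.*

(ii) *Some $\Lambda_k$ contains a half-plane, and the opposite half-plane through the origin is tiled by occupied sectors. Their vertices run once around $N'$, from one end of edge $k$ to the other, and $n=3$.*

(iii) *The plane is tiled by occupied sectors. Their vertices run $q$ times around $N'$, where $q(n-2)=2$.*

*In* (ii) *and* (iii), *the ray between consecutive sectors is perpendicular to the edge joining their vertices.*

*Proof.* For a vertex $v$, use coordinates $\xi=\alpha\nu+\beta\nu'$ and order the plane coordinatewise. We have $\|\xi\|=\langle v,\xi\rangle$ exactly when $\alpha,\beta\ge0$. By (4.8), $h_v$ is nonincreasing in this order. Thus:

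(∗) If $h_v$ has the same value at two comparable points, it has that value at every point between them.

*Step 1: a covering of the plane.* Let $\gamma$ be tight. For each $t>0$ some vertex $v$ satisfies $\langle v,\gamma(t)-\gamma(-t)\rangle=2t$, and one vertex does so for arbitrarily large $t$. For this vertex every increment $\xi$ of $\gamma$ has $\langle v,\xi\rangle=\|\xi\|$. So both coordinates are nondecreasing along $\gamma$, and $h_v$ is constant on $\gamma$.

Let $I,I'$ be the ranges of the two coordinates. By (∗), $h_v$ is constant on $I\times I'$. At least one of these intervals is unbounded above, and at least one is unbounded below. So either one of them is the whole line, or the closure of $I\times I'$ is a wedge. Every point therefore lies in some $\Lambda_k$ or in a wedge.

Consider all wedges $\{\alpha\ge\alpha_0,\ \beta\le\beta_0\}$ belonging to one sector. Any two intersect, so $h_v$ has the same value on all of them. By (∗), it has this value on $\{\alpha\ge\inf\alpha_0,\ \beta\le\sup\beta_0\}$. This set is either a largest wedge, or a half-plane or plane contained in some $\Lambda_k$. The same holds for the opposite sector.

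Let $W$ be the union of the finitely many largest wedges. Then $W$ and the sets $\Lambda_k$ cover the plane. If no $\Lambda_k$ contains a half-plane, then $W$ contains every wedge.

*Step 2: crossing lines.* If $\Lambda_k$ is nonempty, then

$$h(t\nu_k)/t\to\|\nu_k\|\qquad\text{as }t\to\pm\infty.\tag{4.9}$$

Suppose $\Lambda_l$ is also nonempty, with $l\ne k$. Then (4.9) excludes $\nu_l=-\nu_k$, so lines of the two families cross.

Define $v$ by $\langle v,\nu_k\rangle=\|\nu_k\|$ and $\langle v,\nu_l\rangle=\|\nu_l\|$. Then $h-\langle v,\cdot\rangle$ is constant on $\Lambda_k\cup\Lambda_l$. Every vector is a difference of two points of this set, so (4.8) gives $v\in N'$. Hence $v$ is a common vertex of edges $k$ and $l$. By (∗), each crossing point is the apex of a wedge.

*Step 3: occupied sectors cover the required directions.* If a direction lies in no occupied sector, then it has a connected truncated open cone $\Gamma$ around it that avoids any given finite collection of wedges.

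Suppose first that no $\Lambda_k$ contains a half-plane, and that such a direction exists. Choose $\Gamma$ disjoint from $W$. By Steps 1 and 2, the closed sets $\Lambda_k$ cover $\Gamma$ and are disjoint there. So one of them contains $\Gamma$. Being a union of parallel lines, it contains a half-plane, a contradiction. Thus occupied sectors cover the plane.

Suppose next that $\Lambda_k$ contains a half-plane $H$ and that (i) fails. Let $\Lambda_l$ be nonempty, $l\ne k$, and use the coordinates of the common vertex $v$, with $\nu=\nu_k$. Say $H=\{\beta\ge\beta_0\}$; the other case is symmetric. By (∗), each line $\alpha=\alpha_0$ of $\Lambda_l$ gives a wedge $\{\alpha\ge\alpha_0,\ \beta\le\beta_0\}$. These numbers $\alpha_0$ are bounded below, since otherwise $h_v$ is constant and (i) holds. So $\Lambda_l\setminus H$ lies in a single wedge.

The complement of $H$ is therefore covered by $\Lambda_k$ and finitely many wedges. If a direction pointing strictly away from $H$ lay in no occupied sector, we would get $\Gamma\subseteq\Lambda_k$, and (i) would hold. So occupied sectors cover the opposite half-plane.

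*Step 4: counting angles.* If $\xi$ lies in an occupied sector of $v$, then $h(t\xi)/t\to\langle v,\xi\rangle$ as $t\to\infty$. Hence distinct occupied sectors have disjoint interiors.

Suppose occupied sectors of $v$ and $v'$ share a ray, associated with edge $j$ at $v$. Then $\langle v',\nu_j\rangle=\langle v,\nu_j\rangle$, so $v'$ lies on edge $j$. Also $v'\ne v$, because the two sectors of a vertex share no ray. The two rays of a sector are associated with different edges. It follows that the vertices of consecutive sectors advance cyclically around $N'$.

In the half-plane case, (4.9) shows that the vertex of an occupied sector containing $\pm\nu_k$ lies on edge $k$. So $\pm\nu_k$ are boundary rays, and both are associated with edge $k$.

In either case the sectors make up a whole number $q$ of circuits of $N'$, and their angles add up to $q(n-2)\pi$. This sum is $\pi$ for the half-plane and $2\pi$ for the plane. ∎

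*Proof of Theorem 2(b).* We may assume (4.3), so Lemmas 4 and 5 apply. We first identify $Z$.

On a wedge, $z$ equals a vertex $v$ of $N$. Since $\bar z_R$ has values in $N$, it converges to $v$ locally in measure there, and $Z=vv^T$.

In cases (i) and (ii), take orthonormal coordinates with first axis along $\nu_k$. The corresponding edge of $N$ is then horizontal. Let $v$ be one of its ends. On a half-plane contained in $\Lambda_k$ we have $z_2=v_2$. This is an extreme value of the second coordinate on $N$, so $(\bar z_R)_2\to v_2$ locally in measure there. Since $\operatorname{div}z=0$, the component $z_1$ depends only on $\xi_2$ there. Hence $Z_{22}=v_2^2$, and $Z_{12}=v_2z_1$ depends only on $\xi_2$.

Define a piecewise constant field $w$ as follows. On each sector of the tiling, it is the corresponding vertex of $N$. On the rest of the plane, if any, it is $v$. Replace $\eta$ by $\eta(\cdot/r)$ in (4.2) and let $r\to\infty$. Strips of bounded width contribute $O(1/r)$. On a horizontal half-plane, a function of $\xi_2$ alone integrates to zero against $\partial_1\partial_2\eta$. We obtain

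$$\Big|K-\int\langle w,D^2\eta\,w\rangle\Big|\le C\int|\partial_1^2\eta|.\tag{4.10}$$

Let $w_1,w_2,\dots$ be the values of $w$ in counterclockwise cyclic order. Across the ray with unit direction $\omega$ that separates $w_j$ from $w_{j+1}$, the jump has the form $w_{j+1}-w_j=\theta\omega$. Apply the divergence theorem in each region. The contribution of this ray to the integral on the left of (4.10) is

$$\langle w_j,J\omega\rangle\int_0^\infty\langle w_j-w_{j+1},\nabla\eta(t\omega)\rangle\,dt=\theta\langle w_j,J\omega\rangle=\det(w_{j+1},w_j).$$

The sum of these contributions is $\pm2q\cdot\operatorname{area}(N)$, where $q=0$ in case (i), $q=1$ in case (ii), and $q=2/(n-2)$ in case (iii). It does not depend on $\eta$.

Replacing $\eta$ by $\eta(\xi_1/r,\xi_2)$ makes the right side of (4.10) tend to zero as $r\to\infty$. Since $K\ge0$, we conclude that $K=2q\cdot\operatorname{area}(N)$. ∎

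We turn to existence. For matrices with the same support as $A$, put

$$I(B^1|B)=\sum\Big(B^1_{xy}\log\frac{B^1_{xy}}{B_{xy}}-B^1_{xy}+B_{xy}\Big),$$

where the sum is over the support. Each term is at least $(\sqrt{B^1_{xy}}-\sqrt{B_{xy}})^2$. The following lemma adapts the variational approach of Csiszár (1975) and Rothblum and Schneider (1989) to infinite total mass.

**LEMMA 6.** *Let $B^1$ be doubly stochastic with the same support as $A$. If $I(B^1|B^0)<\infty$ for some scaling $B^0$, then there is a doubly stochastic scaling $B$ with $b(x)-b^1(x)\to0$ as $|x|\to\infty$.*

*Proof.* Minimize $I(B^1|B)$ over all scalings $B$. Along a minimizing sequence, each entry on the support stays in a compact subset of $(0,\infty)$. By Lemma 1 and Fatou's lemma, the minimum is attained at some scaling $B$.

Multiplying a row or column of $B$ by $t>0$ changes finitely many terms. Differentiation at $t=1$ shows that this line has the same sum in $B$ as in $B^1$. Finally, $I(B^1|B)<\infty$ forces $b(x)-b^1(x)\to0$. ∎

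*Proof of Theorem 3.* List the vertices $v_j$ of $N$ counterclockwise and periodically. Take indices modulo four if $n=4$ and modulo six if $n=3$. Put

$$\omega_j=(-1)^j(v_{j+1}-v_j),\qquad\Sigma_j=\operatorname{cone}(\omega_{j-1},\omega_j).$$

The direction of $\omega_j$ is obtained from that of $\omega_{j-1}$ by a clockwise rotation through the interior angle at $v_j$. These angles add up to $2\pi$, so the sectors $\Sigma_j$ tile the plane.

Let $m_j(x)$ be the inner product of $x$ with the primitive integer outer normal of $[v_j,v_{j+1}]$. Let $\ell_j(x)=\langle\omega_j,x\rangle$ and $F_j=S\cap[v_j,v_{j+1}]$. On $\Sigma_j$, both $m_{j-1}$ and $m_j$ are nonnegative if $j$ is odd, and nonpositive if $j$ is even. For a sufficiently small fixed $\varepsilon$, put
$$\Gamma_j=\{|m_j|\le\varepsilon\ell_j\}.$$
These are thin cones around the rays $\omega_j$. We construct matrices $B^1$ and $B^0$ to which Lemma 6 applies.

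*Step 1: a signed matrix with line sums one.* Start with the matrix $P$ whose row $x$ is $\delta_{v_j}$ for $x\in\Sigma_j$. Assign the ray $\omega_j$ to $\Sigma_j$, and the origin to any sector. Far out along $\omega_j$, the rows are constant on lines parallel to $v_{j+1}-v_j$. So all but finitely many column sums equal one.

Now add $\theta(\delta_{v_1}-\delta_{v_0})$ to all rows on a lattice half-line in the direction $\omega_0$. This changes finitely many column sums, by a total of $-\theta$ times the lattice length of $[v_0,v_1]$. Shift the boundary between $\Sigma_0$ and $\Sigma_1$ across finitely many half-lines in this way, the last one fractionally, until the column errors add up to zero. The transition from $\delta_{v_0}$ to $\delta_{v_1}$ remains monotone.

By chainability, the errors can now be removed by changing finitely many entries along alternating paths. Some entries may become negative.

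Let $s\in S$ be a nonvertex. The differences of the vertices generate a subgroup of finite index, which contains $k(s-v_0)$ for some $k\ge1$. So through each entry $(x,x+s)$ there is a closed alternating walk that uses the step $s$ only forwards and otherwise uses only vertex steps. Adding positive multiples of finitely many such walks, we arrange that the entries with nonvertex steps are all nonnegative, and that each such step has a positive entry. All line sums of $P$ are one.

*Step 2: averaging.* Let $w(y)$ be the probability distribution on $Z^2$ proportional to $e^{-\lambda|y|}$. Let $\bar P$ have rows
$$\bar p(x)=\sum_yw(y)\,p(x-y).$$
Its line sums are one.

We claim that $\bar p_s(x)>0$ for all $x$ and $s$ when $\lambda>0$ is small. This is clear for nonvertex steps. For a vertex step $s$, the function $p_s$ has finitely many negative values and infinite positive mass. Choose a finite set that contains the negative values and carries more than twice as much positive mass as negative mass. For small $\lambda$, the weight $w$ varies by a factor less than two on every translate of the reflection of this set. This proves the claim. From now on constants may depend on $\lambda$.

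Since $w$ decays exponentially,

$$\bar p(x)=\begin{cases}\psi_j(m_j(x))+O(e^{-c|x|}),&x\in\Gamma_j,\\ \delta_{v_j}+O(e^{-c|x|}),&x\in\Sigma_j\setminus(\Gamma_{j-1}\cup\Gamma_j).\end{cases}\tag{4.11}$$

Here $\psi_j(m)=(1-f_j(m))\delta_{v_j}+f_j(m)\delta_{v_{j+1}}$, and $f_j$ is the monotone transition of Step 1 convolved with the distribution of $m_j$ under $w$. Thus $(-1)^jf_j$ is increasing, with increments at least $ce^{-C|m|}$, and

$$-\frac1{|m|}\log\min\{f_j(m),1-f_j(m)\}\to\frac{\lambda}{|\nabla m_j|}\qquad(|m|\to\infty).\tag{4.12}$$

For real $\sigma$, consider the probability vector on $F_j$ proportional to $a(s)e^{\sigma\ell_j(s)}$. The mean of $\ell_j$ under this vector is strictly increasing in $\sigma$ and has bounded derivative. It approaches its two extreme values at exponential rates.

So there is a unique vector $G_j(m)$ of this form with the same mean as $\psi_j(m)$. Write its parameter as $\sigma_j(m+m_j(v_j))$. The properties of $f_j$ give

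$$\sigma_j(m+1)-\sigma_j(m)\ge ce^{-C|m|},\qquad c|m|-C\le|\sigma_j(m)|\le C(|m|+1).\tag{4.13}$$

Moreover, $G_j(m)-\psi_j(m)=O(e^{-c|m|})$, and the entries of $G_j(m)$ on $F_j$ are at least $e^{-C(|m|+1)}$.

*Step 3: the matrix $B^1$.* We replace $\psi_j$ by $G_j$ far out along each line. Let $\omega$ be the primitive vector in the direction $\omega_j$. Write the ends of the edge as $v$ and $v'=v+g\omega$, and let $s=v+i\omega\in F_j$ with $0<i<g$. For any $x$, the following operation preserves all line sums:

- add $\delta_s-\delta_{v'}$ to the rows $x,\dots,x+(i-1)\omega$;
- add $\delta_s-\delta_v$ to the rows $x+i\omega,\dots,x+(g-1)\omega$.

Apply it to $\bar P$, with coefficient $G_j(m)_s/g$, for every such $s$ and every $x$ on the half-line
$$m_j(x)=m,\qquad\ell_j(x)\ge L(|m|+1).$$
Do this for all $j$ and $m$, and call the result $B^1$.

The vectors $G_j(m)$ and $\psi_j(m)$ have equal mass and mean. So beyond the first $g-1$ points of the half-line, the total change of a row is exactly $G_j(m)-\psi_j(m)$. At those first points, the losses at $v$ and $v'$ are no larger than at the later ones.

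For large $L$, the half-line lies in $\Gamma_j$, and on it the error in (4.11) is smaller than every entry of $G_j(m)$ on $F_j$. Hence $B^1$ is doubly stochastic with the same support as $A$.

*Step 4: the scaling $B^0$.* Put

$$u_j(y)=\sigma_j(m_j(y))\,\ell_j(y)+m_j(y)^5.$$

On $\Sigma_j$, define $u^0=\min(u_{j-1},u_j)$ if $j$ is odd and $u^0=\max(u_{j-1},u_j)$ if $j$ is even. Let $B^0$ be the scaling with potential $u^0$ and row sums one. Then

$$\log(1/b^0_s(x))\le C(1+|x|)^5.\tag{4.14}$$

The first term of $u_j$ is $O(|y|^2)$. Comparing the fifth powers, we see that for small $\varepsilon$ we have $u^0=u_j$ at all distant points with $|m_j|\le2\varepsilon\ell_j$.

Let $x\in\Gamma_j$ be distant, and put $m=m_j(x)$. The restriction of $b^0(x)$ to $F_j$ is proportional to $G_j(m)$. If $s\notin F_j$, then $m_j(s)\le m_j(v_j)-1$. So (4.13) gives

$$u_j(x+s)-u_j(x+v_j)\le-ce^{-C|m|}\ell_j(x)-cm^4+C.$$

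Consequently,

$$|b^0(x)-G_j(m)|\le C\exp\big(-ce^{-C|m|}\ell_j(x)-cm^4\big).\tag{4.15}$$

Now let $x\in\Sigma_j\setminus(\Gamma_{j-1}\cup\Gamma_j)$ be distant, and let $k\in\{j-1,j\}$. Then $|m_k(x)|\ge c|x|$. We claim that

$$u_k(x+s)-u_k(x+v_j)\le-c|x|\qquad(s\in S,\ s\ne v_j).$$

For $s\notin F_k$, the fifth power contributes at most $-c|x|^4$, and the rest is $O(|x|^2)$. For $s\in F_k$, the difference equals $\sigma_k(m_k(x+v_j))\,\ell_k(s-v_j)$. These two factors have signs $(-1)^{j+1}$ and $(-1)^j$, so (4.13) proves the claim.

The inequality passes to the minimum and to the maximum of $u_{j-1}$ and $u_j$. Hence $b^0(x)=\delta_{v_j}+O(e^{-c|x|})$ in this region.

*Step 5: conclusion.* These estimates imply

$$\sum_x(1+|x|)^5\,|b^1(x)-b^0(x)|<\infty.$$

Indeed, the terms of size $O(e^{-c|x|})$ are harmless. The errors (4.15) on the line $m_j=m$ contribute $O(e^{C|m|-cm^4})$. The $O(|m|+1)$ points of that line in $\Gamma_j$ at which Step 3 has not taken full effect contribute $O((|m|+1)^6e^{-c|m|})$.

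For $\alpha,\beta\in(0,1]$ we have
$$\alpha\log(\alpha/\beta)-\alpha+\beta\le|\alpha-\beta|\,(1+\log(1/\beta)).$$
With (4.14), this gives $I(B^1|B^0)<\infty$.

Lemma 6 now provides a doubly stochastic scaling $B$ with $b-b^1\to0$. Its rows tend to $\delta_{v_j}$ in the directions interior to $\Sigma_j$, so it is not Toeplitz. They tend to $G_j(m)$ along the line $m_j=m$ in the direction $\omega_j$. By (4.12), these limits determine $\lambda$, even after a translation. Different small values of $\lambda$ therefore give scalings that are not translates of each other. ∎

*Proof of Theorem 1.*

(d) ⇒ (b): If $n\ge5$, then Theorem 2(b) forces $q=0$, so $\kappa$ vanishes identically. By Lemma 2 and chainability, if one row is positive then all rows equal it. Lemma 1 gives $B=B^p$.

(b) ⇒ (c): Suppose (c) fails for some $\delta,\varepsilon,r$. A sequence of counterexamples with $R\to\infty$ has an entrywise convergent subsequence. Its limit is a limit scaling with $\mu(b(0))\ge\delta$ that is not Toeplitz.

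(c) ⇒ (a): Apply (c) with $\delta=\mu(b(0))$ and all $\varepsilon,r$. Then use Lemma 1.

(a) ⇒ (d): This follows from Theorem 3. ∎

*Proof of Theorem 4.* If $d=1$, letting $R\to\infty$ in Theorem 2(a) gives $\kappa=0$. Lemmas 1 and 2 then prove (a).

For (b), put $\bar a(t)=\sum_{Ts=t}a(s)$. This defines a chainable Toeplitz matrix on $Z^2$. By Theorem 3 it has a doubly stochastic scaling given by functions $\bar u,\bar\varphi$, with $\bar u$ not affine. The functions $\bar u\circ T$ and $\bar\varphi\circ T$ define a doubly stochastic scaling of $A$. Its potential is not affine, so by the proof of Lemma 1 it is not Toeplitz. ∎

## APPENDIX

We used the following standard facts. Apart from Sard's theorem, they can be found in Evans and Gariepy (1992, Chapters 3 and 5).

**(A.1)** A uniformly bounded sequence of functions on $R^2$ with locally uniformly bounded total variation has a subsequence that converges in $L^1_{\rm loc}$.

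**(A.2)** If $V$ is smooth and $F\ge0$ is Borel, then
$$\int F\,|\nabla V|=\int d\theta\int_{\{V=\theta\}}F\,d\mathcal H^1.$$
In particular, a given null set meets almost every level set in a set of length zero. By Sard's theorem, almost every $\theta$ is a regular value of $V$.

**(A.3)** There is a constant $C$ such that, for every disc $D$ and every set $E$ with smooth boundary,
$$\min(|E\cap D|,|D\setminus E|)^{1/2}\le C\,\mathcal H^1(\partial E\cap D).$$
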